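# The Price of Timing Errors in Over-the-Air Computation: Guard Times Are Optimal and Capacity Is Double-Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this study, we determine what time-synchronization errors cost in over-the-air computation (AirComp). We consider $K$ devices on a band-limited Gaussian channel with signal-to-noise ratio (SNR) $P$. Each device has an unknown real delay of at most $T$ samples, and $K$ exceeds a fixed polynomial in $T$ and $\ln P$. We prove that, for $T\ge1$, the best code needs
$$\Theta\big(\ln K/\ln(1+\ln(KP)/T)\big)$$
samples per exact majority vote. When $\ln(PT)\ll\ln K\ll T$, the cost is $(1/2+o(1))T$, so a full guard time for every complex symbol is optimal among all codes. For every fixed $T>0$, and $K$ not too large, the computation capacity falls from about $\ln P$ to
$$2\ln\frac{2\ln P}{\pi T\ln\ln P}+o(1)$$
nats per sample. An explicit Chebyshev pulse attains these limits. The converse allows arbitrary nonlinear encoders and a server that knows every delay.

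## I. Introduction

With AirComp, the edge devices (EDs) of a federated learning system transmit at once, and the channel adds their updates on the way to the edge server (ES) [1], [2]. Its appeal is that the airtime need not grow with the number of EDs. This relies on the symbols arriving together. In ordinary multiple access, bounded timing offsets cost no capacity [3]: one guard time serves a long block, and the receiver undoes each offset as it separates the users. An ES that only computes a sum never separates the users. We ask how much this costs when any code may be used.

Timing errors in AirComp have so far been treated through particular waveforms and receivers. In [4], Şahin, Everette, and Hoque compute the majority vote (MV) of gradient signs [5] with pulse-position modulation on DFT-spread OFDM. They put a guard time after *every* pulse, and their analysis neglects the leakage of the band-limited pulses across it. In [6], estimators are derived for misaligned rectangular pulses. In [7], unbiased linear receivers are found for integer delays up to $d$; with rectangular pulses, they need $d+1$ samples per symbol. The quasi-cyclic codes in [8] avoid such an overhead, but they decode combinations of *shifted* messages instead of the aligned sum. In [9], serving two receivers with different channels is shown to reduce the degrees of freedom of two-user AirComp to $2/3$. The survey [10] notes that the effect of offsets on the computation rate is not well assessed. We know of no earlier converse for timing errors that covers all codes.

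In this study, we give such a converse together with a matching scheme. The guard time in [4] turns out to be unavoidable: no code can spread it over a block. Leakage is also a fundamental limit. At fixed $P$ and $T>0$, it makes the cost of an exact vote grow like $\ln K/\ln\ln K$. At high SNR, it makes the capacity double-logarithmic, as for non-coherent fading channels [11], although our channel is static and known to the ES. We find this capacity up to a vanishing additive term.

*Notation:* Information is measured in nats. The letters $c,C$ denote positive absolute constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. The indicator function is $\mathbb I[\cdot]$. For a real measure $\mu$, we write $\hat\mu(\omega)=\int e^{-\mathrm i\omega t}d\mu(t)$, and $\|\mu\|$ is its total variation. The Chebyshev polynomial of degree $r$ is $\mathcal T_r$.

## II. System Model

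### A. Majority Vote and Sum Computation

In training by MV, the $k$th ED holds votes $s_k\in\{0,1\}^q$, which are the signs of its stochastic gradient. In each coordinate, the ES must decide whether $\sum_k s_k\ge\lceil K/2\rceil$.

In sum computation, the messages $s_k$ lie in a finite abelian group $\mathbb G$, and the ES must recover $\sum_k s_k$. The designer chooses $\mathbb G$, as in compute-and-forward [2].

### B. Signal Model

The EDs share an OFDM or DFT-spread OFDM block with $n$ subcarriers at the frequencies $\omega_m=2\pi m/n$, $-n/2<m\le n/2$. The ES receives
$$y_m=\sum_{k=1}^K e^{-\mathrm i\omega_m\tau_k}x_{k,m}+z_m,\qquad \tau_k\in[0,T],\tag{1}$$
where the $z_m\sim\mathcal{CN}(0,1)$ are independent. The unit of time is one sample, so $T$ is the product of the bandwidth and the largest timing error. The cyclic prefix is negligible as $n\to\infty$, and we do not count it. In time, the $k$th ED sends the periodic waveform $n^{-1/2}\sum_m x_{k,m}e^{\mathrm i\omega_mt}$. We write $D_\tau$ for the delay by $\tau$.

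A code consists of arbitrary encoders $x_k(s_k)\in\mathbb C^n$ with $\|x_k(s_k)\|^2\le nP$, and a decoder. The EDs do not know the delays, and there is no feedback. The decoder may know them. Gains and carrier phases are aligned in (1), which isolates the effect of timing.

### C. Performance Metrics

Let $p_{\rm e}$ be the block error probability, maximized over messages and delays. We fix $K,T,P$ and consider sequences of codes with $n\to\infty$ and $p_{\rm e}\to0$.

*1) Cost per vote:* $\mathsf U$ is the infimum of the limits of $n/q$ over MV codes.

*2) Computation capacity:* $\mathsf R$ is the supremum of the limits of $\ln|\mathbb G|/n$ over sum codes.

## III. Exact Computation with Band-Limited Pulses

### A. Edge Devices – Transmitter

Fix an integer $w\ge1$ and an even integer $r>T+w-1$, and put
$$\xi_0=\frac{T+w-1}{2r}<\frac12.$$
The $k$th ED encodes its message into $a_k\in\{0,\dots,A\}^N$, with $N$ even. It pairs the entries into $N/2$ complex symbols $\tilde a_{k,\ell}$, extends them periodically in $\ell$, and sends
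$$\Delta\sum_{\ell\in\mathbb Z}\tilde a_{k,\ell}\,g\Big(\frac{t-t_0}{r}-\ell\Big),\qquad t_0=\frac{w-1-T}{2}.\tag{2}$$
The block length is $n=Nr/2$.

*1) Pulse Shape:* We combine recurrent nonuniform interpolation [12] with the Dolph–Chebyshev pattern [13]. The function
$$\Pi(\xi)=\mathcal T_r(\sin\pi\xi/\sin\pi\xi_0)$$
has period 1. In the strip $|\mathrm{Re}\,\xi|\le1/2$ it has exactly $r$ zeros $\xi_1,\dots,\xi_r$, all real and simple. Define
$$g(\xi)=\Pi(\xi)\sum_{a=1}^r\frac{1}{\Pi'(\xi_a)(\xi-\xi_a)}.$$

**Lemma 1.** *The pulse $g$ is real and integrable, and its spectrum lies in $[-\pi r,\pi r]$. Moreover, $\int_{-1/2}^{1/2}(\sum_\ell|g(\xi+\ell)|)^2d\xi\le C$. For $|\xi|\le\xi_0$,*
$$\sum_{\ell}\big|g(\xi+\ell)-\mathbb I[\ell=0]\big|\le\varepsilon\triangleq\frac{2\tan^r(\pi\xi_0/2)}{1-4\xi_0^2}.\tag{3}$$

*Proof.* Apply the residue theorem to $1/(\Pi(\zeta)(\xi-\zeta))$ on the strip. For real $\xi\ne\pm1/2$, this gives
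$$g(\xi)-\mathbb I[|\xi|<\tfrac12]=\frac{\Pi(\xi)}{2\pi}\int_{\mathbb R}\frac{dy}{\Pi(\frac12+\mathrm iy)\,\big((\xi-\mathrm iy)^2-\frac14\big)}.\tag{4}$$
Pairing opposite zeros shows that $\mathcal T_r(\lambda t)\ge\lambda^r\mathcal T_r(t)$ for $\lambda,t\ge1$. Hence
$$\Pi(\tfrac12+\mathrm iy)\ge\Pi(\tfrac12)\cosh^2\pi y,\qquad \Pi(\tfrac12)\ge\tfrac12\cot^r(\pi\xi_0/2).$$

For $|\xi|\le\xi_0$, we have $|\Pi(\xi+\ell)|\le1$. We also have $|(\xi+\ell-\mathrm iy)^2-\frac14|\ge|(\xi+\ell)^2-\frac14|$, and
$$\sum_\ell\frac1{|(\xi+\ell)^2-\frac14|}=\frac{8}{1-4\xi^2},\qquad\int_{\mathbb R}\frac{dy}{\cosh^2\pi y}=\frac2\pi.$$
Substituting in (4) gives (3), since $16/\pi^2<2$.

For every real $\xi$, we have $|\Pi(\xi)|\le\Pi(1/2)$. Thus (4) also gives
$$\sum_\ell|g(\xi+\ell)|\le C+C\ln\frac1{1/2-|\xi|},\qquad|\xi|<\tfrac12,$$
and the right side is square integrable. Finally, $g$ is entire of exponential type $\pi r$, so the Paley–Wiener theorem gives the claim on its spectrum. ∎

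The Fourier transform of $g$ is continuous, so (2) uses only subcarriers with $|\omega_m|<\pi$. Its power is at most $C_1\Delta^2A^2$ for an absolute constant $C_1\ge1$. We set $\Delta^2=P/(C_1A^2)$.

### B. Edge Server – Receiver

For each $\ell$, the ES averages the time samples at $\ell r,\dots,\ell r+w-1$. It divides by $\Delta$ and rounds the real and imaginary parts. The result is $\sum_ka_k+e$ for some $e\in\mathbb Z^N$. No knowledge of the delays is used.

Suppose that $KA\varepsilon\le1/4$. By (3), each entry before rounding has a leakage error of at most $1/4$. It also has Gaussian noise $\tilde z_i$ of variance $1/(2w\Delta^2)$, independent across entries. Therefore $|e_i|\le4|\tilde z_i|$. With probability tending to one, uniformly in the messages and delays,
$$e\in\mathcal E=\{e\in\mathbb Z^N:\|e\|^2\le\gamma N\},\qquad\gamma=\frac{16C_1A^2}{wP}.$$
Taking $\lambda=\gamma^{-1/2}$ in the bound $|\mathcal E|\le e^{\lambda\gamma N}(\sum_{j\in\mathbb Z}e^{-\lambda j^2})^N$ gives $|\mathcal E|\le e^{3\sqrt\gamma N}$. A linear code removes these errors, following the idea of [1].

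**Proposition 1.**

*(a) If $w=1$, $P\ge C$, and $K\sqrt P\,\varepsilon\le1/4$, then $\mathsf R\ge(\ln P-C)/r$.*

*(b) If $K\varepsilon\le1/8$, then $1/\mathsf U\ge(2/r)(1-C/\sqrt{wP})$.*

*Proof.* For a prime $p$, let $Q=p^{q'}$ be its least power with $Q\ge4|\mathcal E|^2$. Let $\mathbf H\in\mathbb F_p^{q'\times N}$ be uniformly random. With probability at least $3/4$, the syndrome $\mathbf He$ determines $e\bmod p$ for all $e\in\mathcal E$. If every ED uses a word with $\mathbf Ha_k=0$, the ES then recovers $\sum_ka_k\bmod p$.

For (a), choose $p\in[c\sqrt P,\sqrt P]$ so that $\gamma\le1$ with $A=p-1$. Let $\mathbb G=\ker\mathbf H$. The limiting rate is at least $(2\ln p-12)/r$.

For (b), take $p>K$ and $A=2$. We may assume that $9\sqrt\gamma<1$. Split $\mathbf H=(\mathbf H_1,\mathbf H_2)$, where $\mathbf H_2$ has $N'=\lceil9\sqrt\gamma N\rceil$ columns. For large $N$, we have $S\triangleq2^{N'}\ge4Q$.

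Count the ordered pairs in $\{0,1\}^{N'}$ with equal images under $\mathbf H_2$. Their number is always at least $S^2/Q$, and its mean is at most $S^2/Q+S$. With probability at least $1/2$, it is at most $S^2/Q+2S$. By Cauchy–Schwarz, $\mathbf H_2\{0,1\}^{N'}$ then has at least $2Q/3$ elements, so its sum with itself is all of $\mathbb F_p^{q'}$.

Fix $\mathbf H$ with both properties. Any $q=N-N'$ votes can be completed to a word of $\ker\mathbf H$ by entries in $\{0,1,2\}$. Since $p>K$, the ES recovers the exact vote counts. ∎

### C. Why Can No Code Do Better?

With few EDs, time division already gives $\mathsf R\ge\ln(1+KP)/K$. A lower bound on $K$ that is polynomial in $T$ and $\ln P$ is therefore a natural requirement.

**Assumption 1 (Many devices).** $P\ge1$ and $K\ge(T+\ln P+2)^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 1 (Majority vote).** *Let Assumption 1 hold.*

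*(a) For $T\ge1$,*
$$\mathsf U\asymp\frac{\ln K}{\ln\big(1+\ln(KP)/T\big)}.$$
*The lower bound holds for every $T>0$.*

*(b) If $T\to\infty$ with $\ln(PT)=o(\ln K)$ and $\ln K=o(T)$, then $\mathsf U=(1/2+o(1))T$.*

**Theorem 2 (Sums).** *Let Assumption 1 hold.*

*(a) For $T\ge1$ and $K\le P$, we have $\mathsf R\asymp\ln(1+(\ln P)/T)$.*

*(b) If $T\to\infty$ with $\ln K=o(\ln P)$ and $\ln P=o(T)$, then $\mathsf R=(1+o(1))(\ln P)/T$.*

*(c) If $T>0$ is fixed and $P\to\infty$ with $\ln K=o(\ln P/\ln\ln P)$, then*
$$\mathsf R=2\ln\frac{2\ln P}{\pi T\ln\ln P}+o(1).$$

The converse has three steps. First, a code for many EDs must also work when delayed codewords are added with signs. Second, such signed sums imitate real filters, so a message stays decodable under interference filtered to vanish at $\omega=0$. Third, repeated use of one such filter lets us peel many messages off a single signal, whose information content is limited.

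For the next three lemmas, fix a code that computes $\sum_ks_k$ for messages in a finite subset $\mathcal M$ of an abelian group. Let $L_K$ be the logarithm of the number of possible sums, and let
$$\beta=n\ln(K+K^2P)+L_K.$$
Let $\kappa$ be a uniformly random ED, and let $Z\sim\mathcal{CN}(0,\mathbf I_n)$.

**Lemma 2 (Signed sums).** *Let $u_1,u_2,\dots$ be independent and uniform on $\mathcal M$. Let*
$$V=(V^x,V^s)=\sum_i\pm\big(D_{t_i}x_\kappa(u_{l_i}),\,u_{l_i}\big)$$
*have at most $\Lambda\le K/3$ terms, with fixed signs, indices $l_i$, and delays $t_i\in[0,T]$. Indices may repeat. Then*
$$H(V^s\mid V^x+Z,\kappa)\le\ln2+p_{\rm e}L_K+\vartheta\beta,\qquad\vartheta=7\Lambda^{5/2}K^{-1/2}.$$

*Proof.* We use the arguments behind the entropic sumset inequalities of Kaimanovich–Vershik and Ruzsa; see [14].

Give each ED a fresh uniform message $s_k$, an independent uniform delay $\tau_k$ from the set $\{t_i\}$, and independent noise $Z_k\sim\mathcal{CN}(0,\mathbf I_n/K)$. Put
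$$W_k=(D_{\tau_k}x_k(s_k)+Z_k,\ s_k),\qquad W_{\mathcal A}=\sum_{k\in\mathcal A}W_k.$$
Let $h$ denote entropy with respect to Lebesgue measure times counting measure. Every information quantity below is conditioned on the delays and on the random choices of EDs, and is then averaged over them.

Let $f(j)=h(W_{\mathcal A})$ for a random set $\mathcal A$ of size $j$. For a random $k\notin\mathcal A$,
$$f(j+1)-f(j)=I(W_k;W_k+W_{\mathcal A}).$$
These increments are nonnegative, and they are nonincreasing by data processing. The Gaussian entropy bound gives $f(K)-f(1)\le\beta$. Hence $f(j+1)-f(j)\le\beta/j$.

Let $V_i$ be the $i$th term of $V$ without its sign. Adding independent noise cannot decrease entropy, and each delay value has probability at least $1/\Lambda$. Thus, for a random set $\mathcal A\not\ni\kappa$ of given size,
$$I(V_i;W_{\mathcal A}+V_i)=h(W_{\mathcal A}+V_i)-h(W_{\mathcal A})\le\Lambda\beta/|\mathcal A|.\tag{5}$$

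For a negative sign, let $a=\lfloor\sqrt{K/(3\Lambda)}\rfloor$. Take disjoint random sets $\mathcal A,\mathcal A'$ of sizes $a^2,a$ that avoid $\kappa$. Since $W_{\mathcal A}-V_i=(W_{\mathcal A}+W_{\mathcal A'})-(W_{\mathcal A'}+V_i)$,
$$I(V_i;W_{\mathcal A}-V_i)\le I(V_i;W_{\mathcal A'}+V_i)+I(W_{\mathcal A'};W_{\mathcal A}+W_{\mathcal A'})\le\frac{(\Lambda+1)\beta}{a}.\tag{6}$$

Now assign to the terms of $V$ disjoint random sets $\mathcal A_i\not\ni\kappa$ of size $a^2$. Let $W=(Y,S)=\sum_{k=1}^KW_k$. The variables $W_{\mathcal A_i}\pm V_i$ are independent given $u=(u_1,u_2,\dots)$, and $W+V$ is their sum plus an independent remainder. By (5) and (6),
$$h(W+V)-h(W)=I(u;W+V)\le\Lambda(\Lambda+1)\beta/a\le\vartheta\beta.$$
Since $h(Y+V^x)\ge h(Y)$, it follows that
$$H(S+V^s\mid Y+V^x)\le H(S\mid Y)+\vartheta\beta.$$
Here $Y$ is an output of (1), so Fano's inequality gives $H(S\mid Y)\le\ln2+p_{\rm e}L_K$. Conditioning the left side on $s_1,\dots,s_K$ completes the proof. ∎

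**Lemma 3 (Delays imitate filters).** *Let $\mu$ be a real measure on $[0,T]$ with total mass 0 or 1 and $\|\mu\|\le M$, where $M\ge1$ is an integer. For $0<\eta\le1$, there is a sum $\tilde\mu$ of at most $CM(T+\ln(M/\eta)+1)$ signed unit masses in $[0,T]$ with the same total mass, whose transform is within $\eta$ of $\hat\mu$ on $[-\pi,\pi]$.*

*Proof.* This is the bang-bang argument of the Markov moment problem [15]. Let $\rho(t)=\mu((t,T])$, so that $|\rho|\le M$. For smooth $\phi$,
$$\int\phi\,d\mu=\mu([0,T])\,\phi(0)+\int_0^T\phi'(t)\rho(t)\,dt.\tag{7}$$
The vectors $(\int_0^Tt^j\varrho(t)\,dt)_{0\le j\le d}$ with $|\varrho|\le M$ form a compact convex set. Start at the vector of $\rho$ and raise its last coordinate until the boundary is reached. A supporting hyperplane shows that this point comes from $\varrho=M\,\mathrm{sign}\,G$, where $G$ is a nonzero polynomial of degree at most $d$.

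Replace $\rho$ by $\varrho$ in (7). This defines a sum $\tilde\mu$ of at most $1+2M(d+1)$ signed unit masses, which agrees with $\mu$ on polynomials of degree at most $d$.

Let $d\ge\max(12T,1)$ and $|\omega|\le\pi$. The degree-$d$ Taylor polynomial of $e^{-\mathrm i\omega t}$ about $T/2$ has error at most $(\pi T/2)^{d+1}/(d+1)!\le e^{-d}$ on $[0,T]$. The two transforms therefore differ by at most $6Mde^{-d}$. A choice $d\le C(T+\ln(M/\eta)+1)$ suffices. ∎

If $\mathcal M=\{0,1\}^q\subset\mathbb Z^q$, let $b\ge1$ be any integer. Otherwise let $b=1$. Put $P_b=(2^b-1)^2P$.

**Lemma 4 (Peeling).** *Let $B,F$ be functions on $[-\pi,\pi]$ with $|B|,|F|\le1$, where $|F|$ is a strictly increasing function of $|\omega|$. Suppose that, for $0\le l<J$, there is a real measure $\mu_l$ on $[0,T]$ with*
$$\mu_l([0,T])=\mathbb I[l=0],\qquad\|\mu_l\|\le M,\qquad|\hat\mu_l-BF^l|\le\eta\le1\ \text{ on }[-\pi,\pi].$$
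*Let $\Lambda=\lceil C2^bJM(T+\ln(M/\eta)+1)\rceil\le K/3$, and let $\vartheta$ be as in Lemma 2. Then, as $n\to\infty$,*
$$\begin{aligned}\frac{b\ln|\mathcal M|-(p_{\rm e}+\vartheta)L_K}{n}\le{}&\int_{-\pi}^{\pi}\ln\frac1{|F(\omega)|^2}\frac{d\omega}{2\pi}+\frac{\ln(1+2JP_b)}{J}\\&+8J^2\eta^2P_b+\vartheta\ln(K+K^2P)+o(1).\end{aligned}\tag{8}$$

*Proof.* We condition on $\kappa$ throughout. For $0\le i<J$, let $u_i=(u_{i,0},\dots,u_{i,b-1})$ consist of independent uniform messages, and set
$$c_i=\sum_{a<b}2^ax_\kappa(u_{i,a}).$$
Then $\|c_i\|^2\le nP_b$, and the group element $\sum_a2^au_{i,a}$ determines $u_i$. Let $Z',Z''$ be independent noise vectors with variance $1/2$ per subcarrier. With filters acting on each subcarrier, define
$$Y_i=\sum_{l<J-i}BF^lc_{i+l}+Z'.$$

*Each $Y_i$ nearly determines $u_i$.* Use Lemma 3 to replace each $BF^l$ by a signed sum of delays that is within $2\eta$ of it. The resulting noiseless signal is a $V^x$ as in Lemma 2, with at most $\Lambda$ terms. The total masses give $V^s=\sum_a2^au_{i,a}$.

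Write $V^x+Z=Y_i+(E+Z'')$, where $Z=Z'+Z''$ and $\|E\|^2\le4J^2\eta^2nP_b$. Observing $E+Z''$ in addition to $Y_i$ adds at most $2\,\mathbb E\|E\|^2$ nats. Hence
$$I(u_i;Y_i)\ge b\ln|\mathcal M|-\ln2-p_{\rm e}L_K-\vartheta\beta-8J^2\eta^2nP_b.\tag{9}$$

*One signal yields all the $Y_i$.* On the subcarriers $m\ne0$, let
$$Y_*=\sum_{l<J}BF^lc_l+F^JZ'.$$
Given $u_0,\dots,u_{i-1}$, subtract their contributions and divide by $F^i$. The remaining noise has variance at most $1/2$. Adding independent noise produces a copy of $Y_i$ without the subcarrier $m=0$. That subcarrier adds at most $\ln(1+2JnP_b)=o(n)$ nats.

Let $v_m$ be the variance of $c_{0,m}$, so that $\sum_mv_m\le nP_b$. The chain rule and the Gaussian bound give
$$\begin{aligned}\sum_{i<J}I(u_i;Y_i)-o(n)&\le I(u_0,\dots,u_{J-1};Y_*)\le\sum_{m\ne0}\ln\Big(1+\frac{2Jv_m}{|F(\omega_m)|^{2J}}\Big)\\&\le n\ln(1+2JP_b)+Jn\int_{-\pi}^{\pi}\ln\frac1{|F|^2}\frac{d\omega}{2\pi}.\end{aligned}$$
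The last step uses $|F|\le1$, Jensen's inequality, and the monotonicity of $|F|$. Combining this with (9) proves (8). ∎

*Proof of Theorems 1 and 2.*

*1) Achievability:* For parts (a), let $L=\ln(KP)$. Take $w=1$ for sums, and take $w$ to be a large absolute constant for votes. Let $r$ be the least even integer above $4wL/\ln(1+L/T)$. Since $\ln(1+y)\le y/\sqrt{1+y}$, we have $r\ge4wT\sqrt{1+L/T}$. Also, $T+w-1\le wT$, and $\tan(\pi y/4)\le y$ on $[0,1]$. Therefore
$$\varepsilon\le3(wT/r)^r\le3e^{-2L},$$
and Proposition 1 gives both claims.

For parts (b), fix $w$ and $\theta>0$, and let $r$ be the least even integer above $(1+\theta)T$. Then $\varepsilon$ decays exponentially in $T$, so Proposition 1 applies. For sums, take $w=1$. For votes, let $w\to\infty$ after $T\to\infty$. Finally, let $\theta\to0$.

For Theorem 2(c), take $w=1$. Let $r$ be the least even integer above $2T$ with $12K\sqrt P\tan^r(\pi T/4r)\le1$. Then
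$$r\ln\cot\frac{\pi T}{4r}=\tfrac12\ln P+O(\ln K+\ln r),\qquad r=(1+o(1))\frac{\ln P}{2\ln\ln P}.$$
Since $\ln K=o(r)$, Proposition 1 gives $\mathsf R\ge2\ln(4r/\pi T)-o(1)$, which is the claimed value.

*2) From majorities to sums:* An MV code for $K$ EDs computes the integer sum of the votes of $\lfloor K/2\rfloor$ EDs. Indeed, the ES can generate the signals of the other EDs itself and add them to its observation. Their votes set an arbitrary threshold in each coordinate. A binary search, run in all coordinates at once, finds the sum in $\lceil\log_2K\rceil$ decodings. A union bound along the correct search path bounds the error probability by $\lceil\log_2K\rceil p_{\rm e}$.

We apply Lemma 4 to this code with $b=\lfloor\frac1{10}\log_2K\rfloor$. Halving $K$ affects only constants in the error terms. Here $\ln|\mathcal M|=q\ln2$ and $L_K\le q\ln(K+1)$. For sums in $\mathbb G$, we have $b=1$ and $L_K=\ln|\mathcal M|=\ln|\mathbb G|$.

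*3) Converse for parts (a) and (b):* Let $\chi=T+\ln P_b+2$ and $J=\lceil\chi^2\rceil$. Take $B=1$ and the notch filter
$$F(\omega)=\frac{\mathrm i\omega}{\mathrm i\omega+\sigma},\qquad\sigma=\frac{\ln(J^5P_b)}{T}.$$
By the binomial theorem, $F^l$ for $l\ge1$ is the transform of a unit mass at 0 plus the density
$$-\sigma e^{-\sigma t}L^{(1)}_{l-1}(\sigma t),\qquad t>0,$$
where $L^{(1)}_{l-1}$ is a Laguerre polynomial. We use the classical bound $|L^{(1)}_{l-1}(y)|\le le^{y/2}$ for $y\ge0$ [16, 22.14.13].

Obtain $\mu_l$ by moving all the mass beyond $T$ to the point $T$, and let $\mu_0$ be the unit mass at 0. The total mass of $\mu_l$ is $\mathbb I[l=0]$, and Lemma 4 applies with
$$M=2J,\qquad\eta=4Je^{-\sigma T/2},\qquad\Lambda\le C2^b\chi^5.$$
For $C_0$ large, Assumption 1 gives $\vartheta\le K^{-1/5}$ and $\vartheta\ln(K+K^2P)\le1/\chi$. Also, $8J^2\eta^2P_b=128/J$. Thus (8) becomes
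$$\frac{b\ln|\mathcal M|-(p_{\rm e}+K^{-1/5})L_K}{n}\le\psi(\sigma)+\frac C\chi+o(1),\tag{10}$$
where
$$\psi(\sigma)=\int_{-\pi}^{\pi}\ln\Big(1+\frac{\sigma^2}{\omega^2}\Big)\frac{d\omega}{2\pi}\le\min\{\sigma,\ C\ln(1+\sigma)\}.$$
The bound $\psi(\sigma)\le\sigma$ comes from extending the integral to $\mathbb R$.

For sums, $\sigma T=\ln P+O(\ln\chi)$ and $\chi\le K$. If $K\le P$, the right side of (10) is at most $C\ln(1+(\ln P)/T)$. In the regime of Theorem 2(b), it is at most $(1+o(1))(\ln P)/T$.

For votes, $\sigma T\le2b\ln2+\ln P+O(\ln\chi)\le C\ln(KP)$, and $b\asymp\ln K$. This gives Theorem 1(a). In the regime of Theorem 1(b), inequality (10) gives
$$\frac{b\ln2}{\mathsf U}\le(1+o(1))\frac{2b\ln2}{T}.$$

*4) Converse for Theorem 2(c):* Fix $\theta>0$, and let
$$\nu=\Big\lceil\frac{(1+\theta)\ln P}{2\ln\ln P}\Big\rceil,\qquad\delta=\frac{eT}{4\nu},\qquad F(\omega)=\mathrm i\delta\omega,\qquad J=\lceil\ln^2P\rceil.$$
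For large $P$, we have $\pi\delta<1$. Let $\varphi$ be the probability density proportional to $(1-y^2)^\nu$ on $[-1,1]$. Its normalizing integral is at least $\nu^{-1/2}$. Let $\varphi_T$ be the density of $T(y+1)/2$, and let $B=\hat\varphi_T$.

For $l\le\nu$, the function $BF^l$ is exactly the transform of $d\mu_l=\delta^l\varphi_T^{(l)}dt$. This measure has total mass $\mathbb I[l=0]$, and
$$\|\mu_l\|\le\sqrt2\,\alpha_l,\qquad\alpha_l=(e/2\nu)^l\|\varphi^{(l)}\|_2.$$
We have $\alpha_0\le\sqrt{2\nu}$. Rodrigues' formula for Legendre polynomials gives $\|\varphi^{(\nu)}\|_2\le2^\nu\nu!$, so $\alpha_\nu\le e\sqrt\nu$. By Plancherel's theorem and Hölder's inequality, $\alpha_l$ is log-convex in $l$. Hence $M=\lceil4\sqrt\nu\rceil$ works for all $l\le\nu$.

For $l>\nu$, take $\mu_l=0$. The error is at most
$$\eta=(\pi\delta)^\nu=P^{-(1+\theta)/2+o(1)}.$$
Now $\Lambda=O(\ln^4P)$. Hence $\vartheta$ and every term on the right of (8), except the integral, tend to zero as $P\to\infty$. We obtain
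$$\mathsf R\le2\ln\frac{e}{\pi\delta}+o(1)=2\ln\frac{4\nu}{\pi T}+o(1),$$
where we also used $\vartheta\ln\nu\to0$. Letting $\theta\to0$ completes the proof. ∎

### D. Implementation Details, Trade-offs, and Comparisons

The scheme also tolerates unknown multipath. Suppose that each ED's impulse response is supported in $[0,T]$, has unit gain at $\omega=0$, and has total variation at most a constant. Then (3) still controls the leakage, up to a constant factor. Hence both theorems hold for this larger class: an unknown delay spread costs asymptotically no more than a timing error of the same length. This supports adding the two when sizing the guard time, as is done in [4].

The converse holds for every class of channels that contains the pure delays, including classes with unknown gains and phases. Our scheme, however, needs aligned gains and carrier phases. The scheme in [4] does not, and it returns the correct MV only with some probability, whereas our results concern exact computation.

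Lemma 3 uses real-valued delays, so we make no claim for delays restricted to whole samples. The double-logarithmic law also relies on the strict band limit in (1). We have not optimized $C_0$.

## IV. Numerical Results

We evaluate (3) for the numerology of [4]. A delay spread of 172.5 ns, a timing error of 55.6 ns, and a symbol spacing of 55.6 ns give $T\approx4.1$. We take $w=1$. The last column gives the approximate number of EDs allowed by the condition $K\varepsilon\le1/8$ in Proposition 1(b).

| Pulse spacing $r$ | Leakage bound $\varepsilon$ | Supported $K$ |
|---|---|---|
| 8 | $2.9\times10^{-3}$ | 42 |
| 10 | $4.1\times10^{-5}$ | $3.0\times10^{3}$ |
| 12 | $4.2\times10^{-7}$ | $2.9\times10^{5}$ |
| 16 | $1.9\times10^{-11}$ | $6.4\times10^{9}$ |

Each pulse carries two votes, apart from a parity overhead that vanishes as the SNR grows. Thus, at high SNR, about five samples per vote suffice for three thousand EDs. The growth with $K$ that Theorem 1 proves unavoidable is slow.

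## V. Concluding Remarks

Bounded timing errors cost no capacity in communication, but they have a definite price in computation. We determined that price up to constant factors, and asymptotically exactly at both extremes. When the timing uncertainty is long, the best code carries one complex symbol per guard time. When it is fixed and the SNR grows, the capacity is double-logarithmic, and we obtained its constant term.

Two questions remain open. One is the exact capacity when $\ln P$ is proportional to $T$. The other is the smallest number of EDs for which these laws hold.

## References

[1] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[2] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, 2011.

[3] T. Cover, R. McEliece, and E. Posner, "Asynchronous multiple-access channel capacity," *IEEE Trans. Inf. Theory*, 1981.

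[4] A. Şahin, B. Everette, and S. S. M. Hoque, "Over-the-air computation with DFT-spread OFDM for federated edge learning," arXiv:2112.13439.

[5] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," *Proc. ICML*, 2018.

[6] Y. Shao, D. Gündüz, and S. C. Liew, "Federated edge learning with misaligned over-the-air computation," arXiv:2102.13604.

[7] H. Hellström, S. Razavikia, V. Fodor, and C. Fischione, "Optimal receive filter design for misaligned over-the-air computation," arXiv:2309.16033.

[8] P.-C. Wang, Y.-C. Huang, and K. R. Narayanan, "Asynchronous physical-layer network coding with quasi-cyclic codes," arXiv:1312.4003.

[9] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770.

[10] A. Şahin and R. Yang, "A survey on over-the-air computation," arXiv:2210.11350.

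[11] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, 2003.

[12] J. L. Yen, "On nonuniform sampling of bandwidth-limited signals," *IRE Trans. Circuit Theory*, 1956.

[13] C. L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level," *Proc. IRE*, 1946.

[14] M. Madiman and I. Kontoyiannis, "Entropy bounds on abelian groups and the Ruzsa divergence," arXiv:1508.04089.

[15] M. G. Krein and A. A. Nudel'man, *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

[16] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.
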